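# Factorizations Implied by the Markov Property of a Chain Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Studený (1998) showed that if a chain graph is equivalent to a Bayesian network, then each of its discrete Markovian distributions factorizes and is a ratio of products of its own marginals. We take an arbitrary chain graph and an arbitrary list of sets of variables, and characterize when every Markovian distribution is a product of functions of these sets. Positivity is not assumed.

Such a product always exists on the support iff certain systems of linear equations, read from the graph, have no solution. This can be decided in polynomial time, and the factors can then be taken to be fixed rational powers of marginals. One further graphical condition tells when the product also gives the zeros. Some of the resulting factorizations come from no triangulation of the graph.

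## 1 INTRODUCTION

A chain graph describes a probability distribution in two ways: by conditional independences and by a product formula. The two descriptions agree for strictly positive distributions (Frydenberg 1990), but not in general (Moussouris 1974). Studený (1998, Proposition 4.1) proved that they agree for all discrete distributions when the graph is Markov equivalent to a Bayesian network. He also expressed the distribution in that case through its marginals. His hypothesis means that all closure graphs are decomposable (Andersson et al. 1997).

For a non-decomposable undirected graph, the Markov property does not imply factorization over cliques (Geiger et al. 2006). The same authors give an algebraic test for an individual distribution on fixed state spaces. Other work recovers factorization over cliques by restricting the support (Chandgotia 2017; Kahle and Sullivant 2024). When nothing is known about the support, the usual remedy is to triangulate, that is, to add edges until the decomposable case applies. This leaves three questions.

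1. Which factorizations follow from the Markov property of a general chain graph? Do all of them come from triangulations?

2. If a factorization follows, is there an explicit formula for its factors?

3. Can the matter be decided from the graph, although there are infinitely many choices of state spaces?

We answer these questions in Theorems 5.1 and 5.2, which contain Studený's result as a special case. Triangulations do not give everything. For example, each Markovian distribution of the chain graph $1\to2-3-4-5\leftarrow6$ satisfies

$$P=\frac{P^{1245}\cdot P^{2356}\cdot P^{1346}}{P^{135}\cdot P^{246}},\tag{1}$$

and no triangulation has all its cliques inside these five sets.

Section 2 fixes the terminology. In Section 3 we derive formulas like (1) by combining conditional independence identities linearly. This idea is familiar from the theory of imsets (Studený 2005; Kashimura and Takemura 2015). The main step is the converse in Section 4: whenever the linear method fails, some Markovian distribution has no factorization of the required form, whatever the factors. Both sections deal with undirected graphs. Section 5 gives the theorems for chain graphs, some consequences and an algorithm. Section 6 concludes.

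## 2 BASIC CONCEPTS

The nodes of our graphs form a non-empty finite set $N$ of variables. The symbol $\subset$ allows equality.

### 2.1 GRAPHS

Let $G$ be a graph with lines and arrows. Its *components* are the maximal sets of nodes connected by lines. It is a *chain graph* if the components can be ordered so that each arrow leads from an earlier component to a later one. The set $pa(C)$ of *parents* of a component $C$ consists of the tails of the arrows entering $C$. The set $an(A)$ consists of $A$ and the nodes from which $A$ can be reached along lines and forward arrows.

The *moral graph* is obtained by joining every two parents of the same component and then forgetting directions. The *closure graph* $H(C)$ is the undirected graph over $C\cup pa(C)$ in which two nodes are adjacent if they are adjacent in $G$ or both lie in $pa(C)$.

Let $H$ be an undirected graph over $V$. For $A\subset V$, let $bd(A)$ be the set of nodes outside $A$ with a neighbour in $A$. The *flaps* of $K\subset V$ are the node sets of the connectivity components of $H$ with $K$ removed. If $bd(A)\subset K$, then every flap of $K$ is contained in $A$ or disjoint from it.

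A *clique* is a maximal complete set. The graph $H$ is *decomposable* if its cliques can be arranged in a *junction tree*, that is, a tree in which the cliques containing any given node form a subtree.

### 2.2 PROBABILITY

A *distribution* $P$ over $N$ is a probability function on $\mathbf X_N=\prod_{v\in N}\mathbf X_v$, where the state spaces $\mathbf X_v$ are non-empty and finite. A statement about all distributions refers to all choices of state spaces. The *support* is the set where $P>0$. We write $P^A$ for a marginal, with $P^\emptyset=1$, and $P_{A|B}=P^{A\cup B}/P^B$, with $0/0=0$.

The distribution $P$ is *Markovian* with respect to $G$ if $A\perp\!\!\!\perp B\mid Z$ for all disjoint $A,B,Z$ such that $Z$ separates $A$ from $B$ in the moral graph of the subgraph induced by $an(A\cup B\cup Z)$.

Let $H$ be undirected, and let configurations $x,y$ agree on $bd(A)$. Interchanging their coordinates in $A$ gives configurations $x',y'$. We call this operation a *swap*. The next two lemmas are standard (cf. Lauritzen 1996).

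LEMMA 2.1 *A distribution $Q$ over $V$ is Markovian with respect to $H$ iff $Q(x)Q(y)=Q(x')Q(y')$ for every swap of configurations $x,y$ from its support.*

**Proof:** A swap is its own inverse, so it makes no difference to require the equality for all $x,y$. For a fixed $A$, the equalities then say that $A$ is independent of $V\setminus(A\cup bd(A))$ given $bd(A)$. These independences are part of the Markov property. Conversely, if $Z$ separates $A_0$ from $B$, let $A$ be the union of the flaps of $Z$ meeting $A_0$. Then $bd(A)\subset Z$, and weak union and decomposition give $A_0\perp\!\!\!\perp B\mid Z$. □

LEMMA 2.2 *If $P$ is Markovian with respect to a chain graph $G$, then $P=\prod_C P_{C|pa(C)}$, and each $P^{C\cup pa(C)}$ is Markovian with respect to $H(C)$.*

**Proof:** Consider the moral graph of the subgraph induced by $C$ and all earlier components. There the nodes of $C$ have the same neighbours as in $H(C)$. So $pa(C)$ separates $C$ from the other earlier nodes, which gives the product. A path in this moral graph can leave and re-enter $C\cup pa(C)$ only through the complete set $pa(C)$. Hence every separation in $H(C)$ holds in this moral graph, and so in its subgraphs. □

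Fix a list of sets $K_1,\dots,K_r$, $r\ge1$, called *scopes*. Let $\mathcal K$ be the class of all subsets of scopes. A *$\mathcal K$-product* is a function of the form

$$x\mapsto\prod_{i=1}^r\psi_i(x_{K_i}),\qquad\psi_i\ge0 .$$

A distribution *factorizes* if it is a $\mathcal K$-product. It *factorizes on its support* if it agrees there with a $\mathcal K$-product. The second notion is usual for Gibbs fields with hard constraints (Chandgotia 2017).

## 3 PRODUCTS OF MARGINALS

In this section and the next, $H$ is an undirected graph over $V$ and the scopes are subsets of $V$. We deal first with the positive values of a distribution and then with its zeros.

### 3.1 WEIGHTINGS

For a real function $m$ on $V$, write $m(A)=\sum_{v\in A}m(v)$. A *weighting* of $H$ is a list of real functions $m_1,\dots,m_r$ on $V$ such that $m_i$ vanishes on $K_i$ and

$$m_i(V)=1\quad\text{for all } i,\tag{2}$$

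$$m_i(F)-m_j(F)=0\quad\text{for all } i<j \text{ and all flaps } F \text{ of } K_i\cap K_j.\tag{3}$$

Negative values are allowed. A weighting is a linear relaxation of a haven in the sense of Seymour and Thomas (1993), which selects a single flap of each set.

PROPOSITION 3.1 *If $H$ has no weighting, then there are rational numbers $c_K$, $K\in\mathcal K$, such that every Markovian distribution $Q$ satisfies $Q=\prod_{K\in\mathcal K}(Q^K)^{c_K}$ on its support.*

**Proof:** The system (2), (3) in the unknowns $m_i(v)$, $v\notin K_i$, has integer coefficients and no solution. Hence there are rational multipliers $a_i$ for (2) and $b_{ijF}$ for (3) such that the combination of the left-hand sides vanishes identically and $\sum_ia_i=1$.

Fix $x$ in the support of $Q$ and put $h(U)=\log Q^U(x_U)$. The Markov property gives

$$h(U)-h(U\setminus E)=\log Q_{E|bd(E)}(x)\qquad\text{whenever } E\cup bd(E)\subset U.\tag{4}$$

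Let $\ell_i$ be zero on $K_i$, and equal to $|E|^{-1}\log Q_{E|bd(E)}(x)$ at each node of a flap $E$ of $K_i$. Removing these flaps from $V$ one at a time, we get from (4)

$$\ell_i(V)=h(V)-h(K_i).$$

For a flap $F$ of $K_i\cap K_j$ put $U_{ijF}=F\cup(K_i\cap K_j)$. The flaps of $K_i$ inside $F$ cover $F\setminus K_i$, and their boundaries lie in $K_i\cap U_{ijF}$. Removing them from $U_{ijF}$ gives

$$\ell_i(F)=h(U_{ijF})-h(K_i\cap U_{ijF}).$$

The same holds for $\ell_j$ and $K_j$. Substitute $\ell_1,\dots,\ell_r$ into the vanishing combination. The result is

$$h(V)=\sum_ia_i\,h(K_i)+\sum_{i<j}\sum_Fb_{ijF}\,\bigl[h(K_i\cap U_{ijF})-h(K_j\cap U_{ijF})\bigr].\tag{5}$$

All sets on the right belong to $\mathcal K$, and the coefficients do not depend on $Q$ or $x$. □

### 3.2 ZEROS

If $U,U',A\subset V$ and $bd(A)\subset U\cap U'$, we say that $(U\setminus A)\cup(U'\cap A)$ arises from $U$ and $U'$ by an *exchange*. A set is *reachable* if it can be obtained from the scopes by finitely many exchanges. The following proposition adapts the chase of Maier et al. (1979) to graphs.

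PROPOSITION 3.2 *If $V$ is reachable and $Q$ is Markovian, then $Q(y)>0$ whenever $Q^{K_i}(y_{K_i})>0$ for all $i$. If $V$ is not reachable, then some Markovian distribution does not factorize.*

**Proof:** Suppose two points of the support agree with $y$ on $U$ and on $U'$ respectively. If $bd(A)\subset U\cap U'$, they can be swapped on $A$. By Lemma 2.1 this gives a point of the support which agrees with $y$ on $(U\setminus A)\cup(U'\cap A)$. The first claim follows by induction.

For $U\subset V$ define a configuration $x^U$ as follows. Its value at $v\in U$ is a symbol $*$, and its value at $v\notin U$ is the flap of $U$ containing $v$. Let $Q$ be uniform on the configurations $x^U$ with $U$ reachable.

Consider a swap of $x^U$ and $x^{U'}$ on $A$. Dropping nodes from $A$, we may assume that they differ at every node of $A$; they still agree on $bd(A)$. If their common value at a node of $bd(A)$ were a flap, it would be a flap of both $U$ and $U'$. They would then agree at all neighbours of that node, including one in $A$, which is impossible. Thus $bd(A)\subset U\cap U'$.

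Consequently, each flap of $U$, of $U'$, or of either exchanged set lies inside $A$ or outside it. So the swap produces the configurations of the two exchanged sets, and $Q$ is Markovian by Lemma 2.1.

The configuration $x^V$ agrees on $K_i$ with $x^{K_i}$. Hence every $\mathcal K$-product positive on the support is positive at $x^V$. But $Q(x^V)=0$ if $V$ is not reachable. □

EXAMPLE 3.1 Let $H$ be the cycle $1-2-3-4-5-6-1$, and let $q_v=Q_{v|bd(v)}$. On the support of a Markovian $Q$ we have

$$Q=Q^{1245}q_3q_6=Q^{2356}q_1q_4=Q^{1346}q_2q_5=Q^{135}q_2q_4q_6=Q^{246}q_1q_3q_5 .$$

Multiplying the first three expressions and dividing by the last two gives formula (1).

The three four-element scopes make $V$ reachable. Indeed, $2356$ and $1346$ give $2346$ and $1356$. Exchanging these with $1245$ gives $12345$ and $12456$, and these two give $V$. So (1) holds everywhere, with $0/0=0$.

Every decomposable supergraph of $H$ has a node whose neighbours are pairwise adjacent. It therefore has a clique containing three consecutive nodes of the cycle. None of the five sets in (1) contains such a triple.

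## 4 DISTRIBUTIONS WHICH DO NOT FACTORIZE

We now prove the converse of Proposition 3.1. Fix a weighting of $H$.

For $A\subset V$ with $bd(A)\in\mathcal K$ define

$$W(A)=m_i(A),\quad\text{where } i \text{ is any index with } bd(A)\subset K_i.\tag{6}$$

The choice of $i$ does not matter. If $bd(A)\subset K_i\cap K_j$, then $A\setminus(K_i\cap K_j)$ is a union of flaps of $K_i\cap K_j$. Both $m_i$ and $m_j$ vanish on the rest of $A$, so (3) gives $m_i(A)=m_j(A)$.

### 4.1 CONSTRUCTION

Let $V=\{1,\dots,n\}$ and $L=2n+1$. A *profile* is a vector $p\in\{0,\dots,L\}^V$ such that $\{u: p(u)>0\}\in\mathcal K$. Two profiles are *close* if they differ by at most 1 in every coordinate. Each variable takes as its values all profiles and one more symbol $*$.

Let $S$ be the set of configurations $x$ which satisfy, for every ordered pair $u,v$ of adjacent nodes:

- if $x_u$ and $x_v$ are profiles, then they are close;
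- if $x_u=*$ and $x_v$ is a profile, then $x_v(u)\ge L-1$.

The configuration $x^*$ with all values $*$ belongs to $S$. Bounded differences between neighbours also underlie the examples of Chandgotia and Meyerovitch (2016), which concern shift-invariant fields on a lattice.

For $x\in S$ let $St(x)=\{v:x_v=*\}$ and

$$f(x)=\sum\{W(F): F\text{ is a flap of } St(x)\}.$$

Let $Q$ be proportional to $e^{f}$ on $S$ and zero elsewhere.

LEMMA 4.1 *The function $f$ is well defined, and $Q$ is Markovian with respect to $H$.*

**Proof:** Fix $x,y\in S$. Form an auxiliary graph on the pairs $(v,p)$, where $p\in\{x_v,y_v\}$ is a profile. Join $(u,p)$ and $(v,p')$ if $u,v$ are adjacent in $H$ and $p,p'$ are close. There are at most $2n$ pairs.

In each connectivity component $\Gamma$ of the auxiliary graph choose one of the profiles, $p^\Gamma$. Choose also an index $i(\Gamma)$ with $\{u:p^\Gamma(u)>0\}\subset K_{i(\Gamma)}$. Define functions of one variable by

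$$g_v(*)=0,\qquad g_v(p)=m_{i(\Gamma)}(v)\quad\text{for }(v,p)\in\Gamma .$$

Let $w\in S$ satisfy $w_v\in\{x_v,y_v\}$ for all $v$, and let $F$ be a flap of $St(w)$. The pairs $(v,w_v)$, $v\in F$, lie in one component $\Gamma$. If $u\in bd(F)$, then $w_u=*$, so $w_v(u)\ge L-1=2n$ for some $v\in F$. The profiles $w_v$ and $p^\Gamma$ differ by at most $2n-1$ in each coordinate, whence $p^\Gamma(u)>0$. Thus $bd(F)\subset K_{i(\Gamma)}$.

It follows that $W(F)$ is defined and equals $\sum_{v\in F}g_v(w_v)$. Therefore $f(w)$ is defined, in particular for $w=x$, and

$$f(w)=\sum_{v\in V}g_v(w_v).\tag{7}$$

Now let $x',y'$ arise from $x,y$ by a swap. On each edge of $H$, each of them agrees with $x$ or with $y$, so both belong to $S$. Formula (7) applies to all four configurations and gives $f(x)+f(y)=f(x')+f(y')$. Lemma 2.1 completes the proof. □

We shall need two values of $f$:

$$f(x^*)=0,\qquad f(x)=1\quad\text{if } x\in S \text{ and } St(x)\in\mathcal K.\tag{8}$$

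For the second, take $K_i\supset St(x)$. This index can be used in (6) for all flaps of $St(x)$, so $f(x)=m_i(V\setminus St(x))=1$.

### 4.2 A DETERMINANT IDENTITY

The next lemma says that no scope can distinguish $x^*$ from a certain signed combination of configurations at which $f=1$.

LEMMA 4.2 *There are $x^1,\dots,x^s\in S$ with $St(x^t)\in\mathcal K$, and integers $\theta_1,\dots,\theta_s$, such that*

$$\sum_t\theta_t\,\varphi(x^t_K)=\varphi(x^*_K)\tag{9}$$

*for every $K\in\mathcal K$ and every real function $\varphi$ on $\mathbf X_K$.*

**Proof:** Take commuting indeterminates $z_{vu}$, $v,u\in V$. A monomial $z^y$ is given by an array $y=(y_{vu})$ of non-negative integers. Assign to it the configuration $\kappa(y)$ whose value at $v$ is $*$ if $y_{vv}=L$, and is the row $(y_{vu})_{u\in V}$ otherwise.

Put $Z_u=\prod_vz_{vu}$ and define a matrix $M$ by

$$M_{vu}=(z_{vu}-1)\,z_{1u}\cdots z_{v-1,u}\,(1+Z_u+\dots+Z_u^{L-1}).$$

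Column $u$ involves only the indeterminates $z_{1u},\dots,z_{nu}$, and its sum telescopes:

$$\sum_vM_{vu}=Z_u^L-1.\tag{10}$$

Let $M[T]$ denote the principal submatrix on $T$, with $\det M[\emptyset]=1$. Expand

$$\Theta=\sum_{T\in\mathcal K}\det M[T]=\sum_t\theta_t\,z^{y^t},$$

and put $x^t=\kappa(y^t)$.

Consider an array $y$ occurring in $\det M[T]$. Its columns outside $T$ are zero. In each remaining column the entries lie in $\{j,j+1\}$ for some $0\le j<L$. So the rows are pairwise close profiles, and $y_{uu}=L$ implies $y_{vu}\ge L-1$ for all $v$. Hence $\kappa(y)\in S$ and $St(\kappa(y))\subset T$.

It remains to prove (9). Fix $K$ and $\varphi$, and extend $\varphi$ by zero to arguments outside $\mathbf X_K$. Let $\Lambda$ be the linear functional on polynomials given by $\Lambda(z^y)=\varphi(\kappa(y)_K)$. We must show that $\Lambda(\Theta)=\varphi(x^*_K)$.

The functional ignores the rows outside $K$. So we may substitute $z_{vu}=1$ for all $v\notin K$, and we denote this substitution by a bar. The rows of $\bar M$ outside $K$ vanish, and all subsets of $K$ belong to $\mathcal K$. Therefore

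$$\bar\Theta=\sum_{T\subset K}\det\bar M[T]=\det(I+\bar M[K]).$$

Let $e_v$, $v\in K$, be the unit vectors. By (10), column $u$ of $I+\bar M[K]$ equals

$$\bar Z_u^L\,e_u+\sum_{v\in K\setminus\{u\}}\bar M_{vu}\,(e_v-e_u).$$

Expand the determinant by linearity in the columns, as in a standard proof of the matrix-tree theorem. In each term, a column $u$ contributes either $\bar Z_u^Le_u$, in which case we call $u$ a *root*, or $\bar M_{\pi(u)u}(e_{\pi(u)}-e_u)$ for some $\pi(u)\ne u$. There are three kinds of terms.

1. All nodes of $K$ are roots. The term is $\prod_{u\in K}\bar Z_u^L$, and $\Lambda$ sends it to $\varphi(x^*_K)$.

2. There are non-roots, and $\pi$ maps all of them to non-roots. Then $\pi$ has a cycle. The vectors $e_{\pi(u)}-e_u$ along it sum to zero, so the term vanishes.

3. Some non-root $u$ is mapped to a root $v$. The term has the form $(z_{vu}-1)g$. Every monomial of $g$ contains $z_{vv}$ with exponent exactly $L$, because only column $v$ involves this indeterminate. Multiplication by $z_{vu}$ changes only row $v$, and $\kappa$ gives $*$ at $v$ both before and after. So $\Lambda$ sends the term to zero.

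Adding the terms gives (9). □

PROPOSITION 4.1 *If $H$ has a weighting, then some Markovian distribution neither factorizes on its support nor is a pointwise limit of $\mathcal K$-products.*

**Proof:** Apply (9) to indicator functions. It shows that, for a $\mathcal K$-product $R$, each value of each factor occurs equally often on the two sides of

$$R(x^*)\prod_{\theta_t<0}R(x^t)^{-\theta_t}=\prod_{\theta_t>0}R(x^t)^{\theta_t}.$$

So the equality holds for $\mathcal K$-products and for their limits. It is a binomial constraint of the kind studied by Geiger et al. (2006), and it involves only points of $S$.

Taking $\varphi=1$ in (9) gives $\sum_t\theta_t=1$. By (8), $Q(x^t)=e\cdot Q(x^*)>0$ for all $t$. Hence for $R=Q$ the right side is $e$ times the left side, and the equality fails. □

EXAMPLE 4.1 Absence of a weighting and reachability of $V$ are independent conditions.

In Example 3.1 keep only the scopes $1245$, $2356$ and $1346$. Then $V$ is still reachable. However, giving weight $1/2$ to both nodes outside each scope defines a weighting. So some Markovian distribution does not factorize on its support over these three sets.

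Next, let $V$ be the set of cells of a $3\times4$ table. Two cells are adjacent if they share neither a row nor a column. Let the scopes be the complements of the rows and of the columns. The computation of Example 3.1 gives, on the support,

$$Q=\prod_{\text{columns } A}Q^{V\setminus A}\Big/\prod_{\text{rows } A}Q^{V\setminus A}.$$

By Proposition 4.1 there is no weighting. However, any two scopes differ only within one flap of their intersection. So exchanges give nothing new, and $V$ is not reachable.

## 5 CHAIN GRAPHS

Now let $G$ be a chain graph over $N$ and $K_1,\dots,K_r\subset N$. Weightings and reachability in a closure graph $H(C)$ refer to the scopes $K_i\cap(C\cup pa(C))$.

### 5.1 CHARACTERIZATION

The graph $G$ may require the parents of a component to be independent, whereas the counterexamples above place constraints on them. The following lemma removes this difficulty.

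LEMMA 5.1 *Let $C$ be a component of $G$, $B=pa(C)$ and $V=C\cup B$.*

*(i) Let $Q$ on $\mathbf Y_V$ be Markovian with respect to $H(C)$. There is a distribution $P$, Markovian with respect to $G$, whose state spaces contain $\mathbf Y_v$ for $v\in V$ and are singletons outside $V$, such that*

$$Q(x)=|\mathbf Y_B|\cdot Q^B(x_B)\cdot P(x)\qquad\text{for all } x\in\mathbf Y_V.\tag{11}$$

*(ii) If $B\notin\mathcal K$, then some distribution Markovian with respect to $G$ neither factorizes on its support nor is a limit of $\mathcal K$-products.*

**Proof:** In both parts the variables outside $V$ will be constant and those in $B$ independent. It then suffices to verify the Markov property for $H(C)$. To see this, take a separation statement of $G$. If its ancestral set misses $C$, all variables involved are independent. Otherwise the relevant moral graph contains $H(C)$, and the statement restricted to $V$ is a separation in $H(C)$.

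We also note two cases in which a swap on a set $A$ in $H(C)$ leaves the pair $\{x,y\}$ unchanged.

- The configurations differ only within $B$. Since $B$ is complete, it misses $A$ or lies in $A\cup bd(A)$.
- They differ at every node of $C$. Then $bd(A)$ misses $C$. Since $C$ is connected and every parent has a neighbour in it, either $A=\emptyset$ or $A\cup bd(A)=V$.

(i) Add a new symbol $\dagger$ to the state space of each node of $C$. Let $x_B$ be uniform on $\mathbf Y_B$. If $Q^B(x_B)>0$, draw $x_C$ from $Q_{C|B}$. Otherwise give every node of $C$ the value $\dagger$. Then (11) holds.

Consider a swap of two points of the support. If one or both contain $\dagger$, we are in one of the two cases above. If neither does, the equality of Lemma 2.1 for $P$ follows from that for $Q$, because a swap preserves the pair $\{x_B,y_B\}$.

(ii) Let $x_B$ be uniform on $\{0,1\}^B$. Let all nodes of $C$ carry one common bit, equal to the parity of $x_B$ with probability $2/3$. Every swap within the support falls under the two cases above, so the distribution is Markovian.

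Fix the common bit at 0. Each scope omits a node of $B$. Hence the values of a $\mathcal K$-product have the same product over the even $x_B$ as over the odd $x_B$, and this passes to limits. Our distribution violates this equality, and all points involved lie in its support. □

THEOREM 5.1 *For every chain graph $G$ and every list of scopes, the following conditions are equivalent.*

*(a) Every Markovian distribution factorizes on its support.*

*(b) There are rational numbers $c_K$, $K\in\mathcal K$, such that every Markovian distribution $P$ satisfies, on its support,*

$$P=\prod_{K\in\mathcal K}(P^K)^{c_K}.\tag{12}$$

*(c) No closure graph of $G$ has a weighting.*

*If they fail, then some Markovian distribution is not even a limit of $\mathcal K$-products.*

**Proof:** Assume (c). Then $pa(C)\in\mathcal K$ for each component $C$. Otherwise we could let $m_i$ be a unit weight at a node of $pa(C)\setminus K_i$, and this would be a weighting because $pa(C)$ is complete. By Lemma 2.2,

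$$P=\prod_CP^{C\cup pa(C)}/P^{pa(C)},$$

and Proposition 3.1 applies to each numerator. This gives (b). Clearly (b) implies (a).

Suppose that $H(C)$ has a weighting. If $pa(C)\notin\mathcal K$, Lemma 5.1(ii) gives the required counterexample. If $pa(C)\in\mathcal K$, apply Lemma 5.1(i) to the distribution $Q$ of Proposition 4.1. The function $|\mathbf Y_B|\,Q^B$ in (11) can be absorbed into a factor. So if $P$ factorized on its support, or were a limit of $\mathcal K$-products, the same would be true of $Q$. Hence (a) fails, and the last assertion follows too. □

THEOREM 5.2 *Every distribution Markovian with respect to $G$ factorizes iff, for every component $C$, the graph $H(C)$ has no weighting and the set $C\cup pa(C)$ is reachable. In that case (12) holds everywhere, if its right side is read as zero wherever some $P^{K_i}$ vanishes.*

**Proof:** Assume both conditions. If all $P^{K_i}$ are positive at $y$, then so are all $P^{C\cup pa(C)}$, by Lemma 2.2 and Proposition 3.2. Hence $P(y)>0$. Thus the support is exactly the set where all $P^{K_i}$ are positive.

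Assign each $K\in\mathcal K$ to one scope containing it. Where $P^{K_i}>0$, let $\psi_i$ be the product of the factors of (12) assigned to $K_i$. Elsewhere let $\psi_i=0$. Then $P=\prod_i\psi_i$.

Conversely, suppose every Markovian distribution factorizes. By Theorem 5.1 and its proof, there is no weighting and all sets $pa(C)$ belong to $\mathcal K$. By (11), every distribution Markovian with respect to $H(C)$ then factorizes. Proposition 3.2 shows that $C\cup pa(C)$ is reachable. □

### 5.2 CONSEQUENCES

We first check that the criterion covers triangulations.

COROLLARY 5.1 *If each closure graph has a decomposable supergraph, over the same nodes, whose cliques belong to $\mathcal K$, then every Markovian distribution factorizes.*

**Proof:** Fix a closure graph over $V$ and a junction tree of its supergraph, with $k$ cliques. For an oriented edge $(D,D')$ of the tree, let $A_{DD'}$ consist of the nodes outside $D$ which occur in cliques on the side of $D'$. Then $bd(A_{DD'})\subset D\cap D'$.

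Suppose there is a weighting, and use (6). For a fixed $D$ the sets $A_{DD'}$ partition $V\setminus D$, so their weights $W$ sum to 1. The sets $A_{DD'}$ and $A_{D'D}$ partition $V\setminus(D\cap D')$, so their weights also sum to 1. The total over all oriented edges is thus both $k$ and $k-1$, a contradiction.

Next list the cliques so that each one after the first has a tree neighbour earlier in the list. The first clique lies in a scope. Suppose a reachable set contains all cliques before $D'$, and let $D$ be the earlier neighbour of $D'$. Exchange this set along $A_{DD'}$ with a scope containing $D'$. The result contains the earlier cliques and $D'$. So $V$ is reachable, and Theorem 5.2 applies. □

Studený's proposition is the case of decomposable closure graphs. Apply the corollary to each $H(C)$ with its cliques as scopes, divide by $P^{pa(C)}$, and use Lemma 2.2.

Although triangulations miss some factorizations, they cannot be beaten in the size of the largest factor. The *treewidth* $tw(H)$ is the least $k$ such that $H$ has a decomposable supergraph with cliques of at most $k+1$ nodes.

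COROLLARY 5.2 *The least $k$ such that every Markovian distribution is a product of functions of at most $k$ variables is $1+\max_Ctw(H(C))$. The answer is the same for products on the support and for limits of products.*

**Proof:** The upper bound is Corollary 5.1. For the lower bound let $k\le tw(H(C))$, and let the scopes be all sets of at most $k$ nodes.

Seymour and Thomas (1993) proved that a graph of treewidth at least $k$ has a family of non-empty connected sets with two properties: any two of them intersect or are joined by an edge, and no set of at most $k$ nodes meets them all. Let $m_i$ be a unit weight at a node of a member missed by $K_i$. The members chosen for $K_i$ and $K_j$ lie in one flap of $K_i\cap K_j$. So this is a weighting, and Theorem 5.1 applies. □

For cycles, the simplest non-decomposable graphs, the criterion has a topological form.

COROLLARY 5.3 *Let $G$ be the undirected cycle on $1,\dots,n$, and let $\mathcal K$ contain its edges. Every Markovian distribution factorizes on its support iff the cycle is the boundary of a rational 2-chain in the simplicial complex $\mathcal K$.*

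**Proof:** By linear duality, the cycle is not such a boundary iff some real 1-cocycle on $\mathcal K$ is non-zero on it. After adding a coboundary and scaling, such a cocycle is a function $\zeta(a,b)$ on the pairs $a<b$ in $\mathcal K$ with

$$\zeta(a,a+1)=0,\qquad\zeta(1,n)=1,\qquad\zeta(a,b)+\zeta(b,c)=\zeta(a,c),$$

the last equality holding for all triples $a<b<c$ in $\mathcal K$.

A weighting gives such a function by $\zeta(a,b)=W(\{a+1,\dots,b-1\})$. Conversely, given $\zeta$, let $m_i$ put total weight $\zeta(a,b)$ on the flap between consecutive elements $a<b$ of $K_i$. It puts the remainder of its unit weight on the remaining flap. Whenever one of these flaps is absent, its prescribed weight is zero. The cocycle equality gives (3). Now apply Theorem 5.1. □

### 5.3 ALGORITHM

The proof of Theorem 5.1 gives the following procedure.

**Input** A chain graph $G$ over $N$ and scopes $K_1,\dots,K_r$.

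**Output** The non-zero exponents of a formula (12), or a weighting which certifies that some Markovian distribution does not factorize on its support.

**Steps**

1. For each component $C$, compute in $H(C)$ the flaps of the pairwise intersections of scopes.
2. Apply Gaussian elimination to (2) and (3). If there is a solution, return it.
3. Otherwise read off the multipliers $a_i$, $b_{ijF}$ and form (5).
4. If no component has a weighting, multiply the resulting formulas for $P^{C\cup pa(C)}$ and divide by $\prod_CP^{pa(C)}$.

Each system has at most $r|N|$ unknowns and $r+r^2|N|$ equations, with coefficients $0,\pm1$. The running time is therefore polynomial in $|N|$ and $r$, although $\mathcal K$ may be exponentially large.

## 6 CONCLUSIONS

Theorem 5.2 describes all factorizations implied by the Markov property of any chain graph. They include those given by triangulations, and Example 3.1 shows that there are others. By Theorem 5.1, the expression through marginals found by Studený is a general phenomenon: if all Markovian distributions have factors with given scopes, then fixed powers of marginals will serve. The exponents can be computed in polynomial time.

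Two matters are not settled here. Our counterexamples use large state spaces, so further factorizations may hold when the state spaces are prescribed, for instance binary. Also, reachability can be decided by closing the list of scopes under exchanges, but we do not know whether it can be decided in polynomial time.
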